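# Exact Conditions for Guaranteed Alliance Stability in General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—When does an alliance hold together? We study the Coalitional General Lotto game with any number of Players, who may exchange divisible budgets and contests, and any number of Adversaries, who fight only the Players. An alliance is stable if no group of members can all gain by leaving while the rest stay together. Our first result determines exactly which total budgets and valuations guarantee a stable alliance, however they are distributed among the Players. Call the Adversary with the most contest value per unit of budget the principal one. The guarantee holds if and only if the Players' total budget is at most $2-\sqrt3$ times that of the principal Adversary, and every other Adversary has at most half as much value per unit of budget. In that case one explicit joint transfer is always stable. Otherwise, some game with at most four Players has no stable alliance, however the remaining Players react to a departure. Two further results concern a single Adversary. When all Players are sufficiently small, $2-\sqrt3$ is the threshold in every game, and we find the exact limiting gain from defection. For concave–convex ratio-form contest technologies, we give an exact criterion under a local regularity assumption. For Tullock contests with exponent at most one, the threshold is budget parity.

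**Index Terms**—game theory, coalition formation, core, conflict networks, General Lotto

## I. Introduction

Firms, political parties and states with the same opponents often pool their resources and divide their responsibilities. Such an arrangement must be profitable, and it must also hold together. With three or more members these are different requirements, because a subgroup may do better by making its own deal.

The *Coalitional General Lotto* game, which goes back to Kovenock and Roberson [1], is a standard model of the first requirement. Two Players face a common Adversary on separate sets of contests, and a donation of budget can sometimes help both of them. Shah and Marden [2], [3] also allowed the Players to transfer contests. They showed that joint transfers of budgets and contests are mutually beneficial in almost every game, and that budget, contest and joint transfers reach the same maximum collective payoff. Related work treats lossy transfers [4], uncertain budgets [5], and bilateral donations in networks of Tullock contests [6]. Both [3] and [5] name larger networks of competitors as an open direction.

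These papers do not ask whether an agreement survives defection by subgroups. That question has been studied in other models, including defense cost sharing [7], contests for a single prize [8], and Stackelberg security games [9]. We know of no answer for Lotto games. The difficulty is that a departing group changes the Adversaries' allocations, and it can arrange its holdings so that the attack falls on those it leaves behind. We ask:

- **Q1:** Which total budgets and valuations guarantee that a stable alliance exists?
- **Q2:** With many small Players, which alliances are stable, and which mechanisms reach them?
- **Q3:** How does stability depend on the way contests are decided?

Our answers are as follows.

**A1:** **Theorem 1** gives a necessary and sufficient condition for any number of Players and Adversaries. The Players need one principal Adversary, at least twice as rewarding to fight as any other, whose budget is at least $2+\sqrt3$ times their own. An explicit *midpoint transfer* is then stable. With one Adversary, it is the average of the optimal budget transfer and the optimal contest transfer.

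**A2:** **Theorem 2** treats one Adversary and small Players. Above the budget threshold, every such game is unstable, by a factor that we compute. At or below it, all stable payoffs approach those of the midpoint transfer. Neither budget transfers nor contest transfers alone then yield stability, unless the Players start with nearly proportional holdings.

**A3:** **Theorem 3** gives an exact criterion for one Adversary and a general concave–convex ratio-form technology, at every budget where the technology is regular. For Tullock contests with exponent at most one, stability is guaranteed exactly when the Players together are no stronger than the Adversary.

We use several established ideas. Describing contest equilibria by per-unit costs of budget is standard; see [6]. Proving stability with linear prices comes from the theory of market games [10]. Our convergence result follows the pattern of core equivalence theorems [11], including the use of rounding [12].

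## II. Model

We first recall the two-agent game and then describe the network version of the model in [3].

### A. General Lotto Game

A Player with budget $x$ and an Adversary with budget $y$ randomly allocate resources to contests of total valuation $\phi$. Each budget constraint must hold in expectation. The larger allocation wins each contest, and ties go to the Player. By [13], the Player's equilibrium payoff is $\phi\,p(x/y)$, where

$$
p(s)=\begin{cases}s/2, & 0\le s\le 1,\\ 1-1/(2s), & 1\le s\le\infty.\end{cases}\tag{1}
$$

The Adversary receives the remainder of $\phi$. If $y=0$, the Player receives $\phi$.

### B. Coalitional General Lotto Game

**Stage 0 (Initialization):** There are Players $i\in N=\{1,\dots,n\}$ and Adversaries $j\in\{1,\dots,m\}$. Adversary $j$ has budget $A_j>0$. Player $i$ has a *holding*

$$z_i=(\phi_{i1},\dots,\phi_{im};X_i).$$

Here $X_i>0$ is its budget, and $\phi_{ij}\ge0$ is the valuation of its contests against Adversary $j$. At least one $\phi_{ij}$ is positive. A set used as a subscript denotes a sum, as in $z_S=\sum_{i\in S}z_i$.

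The *totals* of the game are the budgets $A_j$ and the vector $z_N=(\Phi_1,\dots,\Phi_m;X)$, where every $\Phi_j>0$. Put $r_j=\Phi_j/A_j$. We order the Adversaries and choose units so that

$$r_1\ge\dots\ge r_m,\qquad A_1=\Phi_1=1.$$

Adversary 1 is the *principal Adversary*. When $m=1$, we write $\phi_i$ for $\phi_{i1}$.

**Stage 1 (Alliance Formation):** The Players publicly redistribute their holdings.

**Definition 1 (Transfers).** A *joint transfer* within $S\subseteq N$ gives the members of $S$ new holdings $\bar z_i$ with sum $z_S$. It is a *budget transfer* if only budgets change, and a *contest transfer* if only valuations change. The coalition *pools* with shares $\theta_i>0$, where $\theta_S=1$, if $\bar z_i=\theta_i z_S$.

**Stage 2 (Budget Division):** A pair $(i,j)$ with $\bar\phi_{ij}>0$ is a *front*. All agents simultaneously divide their budgets among their fronts. On front $(i,j)$, the Player places $x_{ij}$ and the Adversary places $y_{ij}$. These divisions form a Nash equilibrium, which exists by Lemma 1. When $m=1$, only the Adversary has a choice, as in [1], [3].

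**Stage 3 (Budget Allocation):** A General Lotto game is played on each front. Player $i$ receives

$$U_i=\sum_j\bar\phi_{ij}\,p(x_{ij}/y_{ij}),$$

and each Adversary receives the remaining value of its fronts.

An *outcome* is a joint transfer within $N$ together with a Stage 2 equilibrium. We write $u$ for its payoff vector. By Lemma 2, the largest collective payoff is

$$
V=\max\Big\{\sum_j\Phi_j\,p(x_j/A_j)\ :\ x_j\ge0,\ \sum_jx_j=X\Big\}.\tag{2}
$$

Pooling by $N$ with shares $\theta$ has an equilibrium with payoffs $\theta_iV$, and we always associate pooling with that outcome.

## III. Results

### A. Stable Alliances in Networks

A nonempty coalition $S$ may reject an outcome, keep its original holdings, and perform its own joint transfer. A *reaction* of the remaining Players $T=N\setminus S$ is either a joint transfer within $T$ or *merging*, which means acting as one Player with holding $z_T$.

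**Definition 2 (Stability).** A transfer within $S$ *blocks* $u$ against a reaction if some resulting equilibrium gives every $i\in S$ more than $u_i$. An outcome is

- *stable* if no transfer blocks it against merging;
- *strongly stable* if no transfer blocks it against any reaction;
- *weakly stable* if no single transfer blocks it against all reactions.

Strong stability implies stability, which implies weak stability. Stability follows the $\delta$-model of Hart and Kurz [14], and weak stability follows Aumann's $\alpha$-core [15]. If $|T|\le1$, there is only one reaction.

**Definition 3 (Midpoint transfer).** In the *midpoint transfer*, all Players pool with shares

$$
\theta_i^*=\frac12\Big(\phi_{i1}+\frac{X_i}{X}\Big).
$$

With one Adversary, the collective optimum equalizes the Players' ratios of budget to valuation [1], [3]. A budget transfer does so with shares $\phi_i$, and a contest transfer with shares $X_i/X$. The midpoint transfer averages the two.

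Throughout, $c_0=2-\sqrt3\approx0.268$. Note that $c_0+1/c_0=4$.

**Theorem 1 (Stability in networks).** *Fix any $m\ge1$ and any totals. The following are equivalent.*

*a) $X\le 2-\sqrt3$, and $r_j\le\frac12$ for all $j\ge2$.*

*b) The midpoint transfer is stable in every game with these totals.*

*c) Every game with these totals and at most four Players (three if $m=1$) has a weakly stable outcome.*

*If a) fails, then for every $n\ge4$ some $n$-Player game with these totals has no stable outcome.*

*Proof.* See Appendix B. ∎

Each condition in a) rules out one kind of defection. For $X\le1$, the midpoint transfer pays Player $i$ the amount $(X\phi_{i1}+X_i)/4$.

The first kind is to fight someone else. A unit of budget earns $1/4$ inside the alliance. A group holding the contests against Adversary $j$ can earn $r_j/2$ with it. This explains the condition $r_j\le1/2$.

The second kind is to deflect the attack. A small front of value $\phi$ is left alone once its budget exceeds roughly $\phi/X$. It then earns $\phi$, whereas the alliance pays $\phi(X+1/X)/4$ for the same holding. The two amounts agree at $X=c_0$. The proof shows that no other defection, by a coalition of any size, imposes a further condition.

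For an example in unnormalized units, let one Adversary have budget $1000$. Let three Players have valuations $(60,40,900)$ and budgets $(30,20,450)$. Their payoffs $(15,10,225)$ are already collectively optimal. No Player can be given more, because the other two would leave. Yet Players 1 and 2 can move to valuations $(16,84)$ and budgets $(38,12)$. The Adversary then ignores Player 1, and the payoffs become about $(16,10.6,212.6)$. So this game has no weakly stable outcome.

Theorem 1 is a guarantee over all games with given totals, and particular games may be stable when a) fails. For $m\ge2$, its positive part assumes that the remaining Players merge. The next result goes further on both points when $m=1$.

### B. Alliances of Many Small Players

Let $m=1$. A game is *$\delta$-fine* if $\phi_i\le\delta$ and $X_i\le\delta X$ for all $i$. Define

$$
\rho(X)=\begin{cases}1,&X\le c_0,\\[2pt] \dfrac{c_0^2+X^2}{2c_0X},&c_0\le X\le1,\\[8pt] \dfrac{2X}{2X-1},&X\ge1.\end{cases}
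$$

**Theorem 2 (Exact gain from defection).** *Let $m=1$.*

*a) Every game has an outcome $u$ with $u_N=V$ such that no coalition $S$ can obtain a total above $\rho(X)u_S$ against any reaction. For $X\le c_0$, the midpoint transfer is such an outcome, so it is strongly stable.*

*b) Let $1\le\rho<\rho(X)$. There is $\delta>0$ with the following property. For every outcome $u$ of every $\delta$-fine game with total budget $X$, some coalition has a transfer that gives each member more than $\rho u_i$ in every equilibrium against merging.*

*c) If $X\le c_0$, every stable outcome of a $\delta$-fine game satisfies*

$$\sum_i|u_i-\theta_i^*V|\le20\sqrt\delta\,V.$$

*If also $\sum_i|\phi_i-X_i/X|>40\sqrt\delta$, then no budget transfer and no contest transfer yields a stable outcome.*

*Proof.* See Appendix C. ∎

Thus, for fixed $X$, a sufficiently fine game has a stable outcome if and only if $X\le2-\sqrt3$. This does not depend on how holdings are distributed or on which equilibrium follows a departure. The incentive to defect is greatest at budget parity, where $\rho(1)=2$.

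For $X\le c_0$, strong stability also means that nobody earns less than without transfers. Part c) shows that the three mechanisms, which are equivalent for collective benefit [3], differ for stability.

### C. General Contest Technologies

Keep $m=1$, and replace (1) by a continuous function $p:[0,\infty]\to[0,1]$ with $p(0)=0$. Put

$$q(s)=s\,p'(s),\qquad Q(s)=s^2p'(s).$$

We call $p$ a *technology* if it is concave and continuously differentiable on $(0,\infty)$, with $p'>0$ and $Q$ nondecreasing. The last condition says that $p(x/y)$ is convex in $y$. The function (1) is a technology.

A budget $X$ is *regular* if $p$ is twice continuously differentiable near $X$ and $Q'(X)>0$. At a regular budget, set $\kappa_p=p'(X)/Q'(X)$ and $\kappa_q=q'(X)/Q'(X)$.

**Theorem 3 (Tangent criterion).** *Let $m=1$, let $p$ be a technology, and let $X$ be regular. The following are equivalent.*

*a) For all $s\in(0,\infty)$,*

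$$p(s)\le p(X)+\kappa_p\,(Q(s)-Q(X)),\tag{3}$$

$$\kappa_q\ge0\quad\text{and}\quad q(s)\le q(X)+\kappa_q\,(Q(s)-Q(X)).\tag{4}$$

*b) Every game with total budget $X$ has a strongly stable outcome.*

*c) Every three-Player game with total budget $X$ has a weakly stable outcome.*

*When these hold, $\alpha=\kappa_pQ(X)/p(X)$ lies in $(0,1]$, and pooling with shares $(1-\alpha)\phi_i+\alpha X_i/X$ is strongly stable.*

**Corollary 1 (Tullock contests).** *For $p(s)=s^\nu/(1+s^\nu)$ with $0<\nu\le1$, statements a)–c) hold if and only if $X\le1$. For $\nu=1$, the shares are those of the midpoint transfer.*

*Proof.* See Appendix D. ∎

Condition (3) says that a small coalition gains nothing by defending its contests unevenly. Condition (4) says that pooling maximizes the marginal value of the Adversary's budget. Together they exclude a gain for any coalition against any reaction.

## IV. Conclusion

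We have determined exactly which totals guarantee a stable alliance in General Lotto games between many Players and many Adversaries. The guarantee requires one principal Adversary who is much stronger than the alliance, and the midpoint transfer then suffices. With a single Adversary, the same threshold governs every game of sufficiently small Players, and the criterion extends to general technologies at regular budgets.

Two questions remain open. One is which smaller alliances form when the full alliance is unstable. The other is what changes when the Adversaries fight one another or make transfers of their own.

## Appendix

### A. Equilibrium Allocations

On a front we write $\phi,x,y$ for the valuation and the two allocations, and $s=x/y$. We extend $q$ and $Q$ to $0$ and $\infty$ by limits. For (1), with $t=\min\{s,1\}$,

$$Q(s)=t^2/2,\qquad q(s)\le t/2,\qquad p(s)+q(s)=t.\tag{5}$$

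**Lemma 1.** *Under (1), Stage 2 has an equilibrium. A division is an equilibrium if and only if $M=\max\{x,y\}>0$ on every front and there are $\mu_i,\lambda_j\ge0$ such that, on every front $(i,j)$,*

$$\frac{\phi y}{2M^2}\le\mu_i\ \ (\text{equality if }x>0),\qquad \frac{\phi x}{2M^2}\le\lambda_j\ \ (\text{equality if }y>0).\tag{6}$$

*In particular, $\mu_ix=\lambda_jy$, and*

$$\lambda_jy=\phi q(s),\qquad \phi Q(s)\le\lambda_jx\ \ (\text{equality if }y>0).\tag{7}$$

*Proof.* A front with $x=y=0$ can be captured by its Adversary at arbitrarily small cost, so it cannot occur in equilibrium. Elsewhere, the fractions in (6) are the agents' marginal returns. Each payoff is concave in the agent's own division, so (6) is necessary and sufficient. Multiplying by $x$ or $y$ gives the remaining relations.

For existence, require all allocations to be at least $\eta>0$. The restricted game is continuous and concave, so it has an equilibrium [16]. Each agent places at least a fraction $1/\max\{n,m\}$ of its budget on some front. For small $\eta$, its multiplier times that allocation equals $\phi q(s)\le\phi/2$. Hence the multipliers stay bounded as $\eta\to0$. On every front, one of the two marginal returns equals $\phi/(2M)$, so $M$ stays bounded away from zero. Any limit point therefore satisfies (6). ∎

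For $m=1$ and a general technology, the Adversary minimizes a continuous convex function over a simplex, with marginal returns $\phi Q(s)/x$. So an equilibrium exists and is characterized by (7), with a multiplier $\lambda>0$. Lemmas 2–4 hold both in this setting and under (1) with any $m$.

**Lemma 2.** *A coalition $S$ that pools can divide, in any positive proportions, any equilibrium payoff of a single Player with holding $z_S$. The largest collective payoff of an outcome is $V$.*

*Proof.* Scaling $(\phi,x,y)$ by a common factor leaves both marginal returns unchanged. Thus an equilibrium remains one when a Player is replaced by scaled copies. This proves the first claim and shows that $V$ is attained.

Now let $B_j=\sum_ix_{ij}$ in any equilibrium. Adversary $j$ could divide its budget in proportion to $x_{ij}+\eta$. Letting $\eta\to0$ shows that the Players win at most $\Phi_jp(B_j/A_j)$ from it. Summing over $j$ gives at most $V$. ∎

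Fix a maximizer $x^*$ of (2). Call a holding $z_i$ *aligned* if $X_i=\sum_j\phi_{ij}x_j^*/\Phi_j$, and put $w_i=\sum_j\phi_{ij}\,p(x_j^*/A_j)$.

**Lemma 3.** *If $n\ge2$ and all initial holdings are aligned, every weakly stable outcome has $u_i\le w_i$ for all $i$. Hence no weakly stable outcome exists if some coalition of $n-1$ Players can give each member more than $w_i$.*

*Proof.* For aligned holdings, the allocations $x_{ij}=\phi_{ij}x_j^*/\Phi_j$ and $y_{ij}=\phi_{ij}A_j/\Phi_j$ have the same marginal returns as in (2). They form an equilibrium with payoffs $w_i$, which sum to $V$.

Sums and positive multiples of aligned holdings are aligned. By pooling, $N\setminus\{i\}$ can therefore divide $V-w_i$ in any positive proportions. If $u_i>w_i$, this exceeds $u_{N\setminus\{i\}}$, so the coalition blocks against the only possible reaction. The last claim follows. ∎

Next we describe how a small coalition diverts a single Adversary. A *deflection at $X$* consists of two holdings $(f_1,b_1)$ and $(f_2,b_2)$ with sum $(1,X)$, and two ratios $\sigma_k\in(0,\infty]$, such that

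$$f_kQ(\sigma_k)<q(X)\,b_k,\qquad k=1,2.\tag{8}$$

Put $g_k=f_kp(\sigma_k)$. The *value* of the deflection is $g=g_1+g_2$, and its *weights* are $\omega_k=g_k/g$.

**Lemma 4.** *For every deflection at $X$ there are $\varepsilon\in(0,1)$ and $\eta>0$ with the following property. Let a single Adversary with budget $1$ face any Players, one of whom has a holding within $\eta$ of $(1-\varepsilon)(1,X)$. Then, in every equilibrium, a Player whose ratio of budget to valuation is at least $b_k/f_k-\eta$ wins at least the fraction $p(\sigma_k)$ of its valuation.*

*Proof.* Call the distinguished Player $T$. It faces at most one unit of budget, so (7) gives $\lambda\ge\phi_TQ(X_T)/X_T$. This bound tends to $q(X)$ as $\varepsilon,\eta\to0$. By (8), for small $\varepsilon$ and $\eta$ the other Player has $\lambda x/\phi>Q(\sigma_k)$. By (7), either $y=0$ or $Q(s)>Q(\sigma_k)$. In both cases $s\ge\sigma_k$. ∎

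The last lemma collects three calculations for the Lotto payoff.

**Lemma 5.** *Under (1), the following hold.*

*a) Let $B_1=\sum_ix_{i1}$ in any equilibrium, and let $0<c\le c_0$. On every front of Adversary 1,*

$$\phi\,p(s)\le\frac{c\,\phi}{4}+\frac{B_1x}{4c}.\tag{9}$$

*b) Let a single Adversary with budget $1$ face two holdings $(\phi_k,X_k)$. Put $R_k=\sqrt{\phi_kX_k}$ and $R=R_1+R_2$. If $R\sqrt{X_k/\phi_k}\le1$ for both $k$, there is an equilibrium with payoffs $R_kR/2$.*

*c) For $X>c_0$, there are deflections at $X$ with values arbitrarily close to $\rho(X)p(X)$, which exceeds $p(X)$.*

*Proof.* a) Sum (7) over the fronts of Adversary 1. By (5) and Cauchy–Schwarz,

$$\lambda_1^2=\Big(\sum\phi q(s)\Big)^2\le\frac14\sum\phi t^2=\frac12\sum\phi Q(s)\le\frac{\lambda_1B_1}{2}.$$

Hence

$$\lambda_1\le B_1/2.\tag{10}$$

Next, $p(s)\le c/4+Q(s)/(2c)$ for all $s$. For $s\le1$ this is the AM–GM inequality, and for $s\ge1$ it follows from $c+1/c\ge4$. Multiply by $\phi$ and apply (7) and (10).

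b) The allocations $y_k=R_k/R$ satisfy $y_k\ge X_k$. They give the Adversary the same marginal return $R^2/2$ on both fronts, and the payoffs follow from (1).

c) For $c_0<X<1$, put $f=(X^2-c_0^2)/(1-c_0^2)$. Take the holdings $(f,\,f/X)$ and $(1-f,\,(1-f)c_0^2/X)$, with ratios $\sigma=(\infty,c_0)$. Both relations in (8) hold with equality, and the value is

$$f+(1-f)\frac{c_0}{2}=\frac{c_0^2+X^2}{4c_0}=\rho(X)p(X).$$

Moving a little budget to the first holding and slightly lowering $\sigma_2$ makes (8) strict.

For $X\ge1$, take $(1-\eta,\,X(1-\eta/2))$ and $(\eta,\,X\eta/2)$, with $\sigma=(\infty,1/2)$. Since $q(X)=1/(2X)$, condition (8) holds. As $\eta\to0$, the value tends to $1=\rho(X)p(X)$. ∎

### B. Proof of Theorem 1

Clearly b) implies c). We show that a) implies b), and then that c) fails whenever a) does.

#### 1) Stability of the midpoint transfer

Assume a). Since $p(s)\le s/2$ and $r_j\le1$, we have $V=X/2$.

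Consider any transfer within $S$, and any equilibrium against the merged Player $T$. Quantities that refer to an absent front or to an empty $T$ are zero. Let $a=\phi_{S1}$ and $B_j=x_{Sj}+x_{Tj}$, and let $U_{Sj}$ be the total that $S$ wins from Adversary $j$. We claim that

$$U_{Sj}\le\frac{x_{Sj}+aB_j}{4}\qquad\text{for every }j.\tag{11}$$

Summing (11) gives $U_S\le(X_S+aX)/4=\theta_S^*V$, so $S$ cannot block.

For $j=1$, inequality (11) is trivial if $B_1=0$. Otherwise, sum (9) over $S$ with $c=B_1\le c_0$.

Now let $j\ge2$. If $\lambda_j=0$, then (6) forces $x=0$ on all fronts of $j$, so $U_{Sj}=0$. Otherwise put $\ell=\lambda_j/r_j>0$. By (5) and (7), every front of $j$ satisfies $\phi t^2\le2\ell r_jx$. Therefore

$$\phi p(s)+\lambda_jy=\phi t\le\frac{\phi t^2}{4\ell}+\ell\phi\le\frac{r_jx}{2}+\ell\phi.$$

Sum this over the fronts of $S$, and use $\lambda_jA_j=\ell\Phi_j$ and $r_j\le1/2$. We obtain

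$$U_{Sj}\le\frac{x_{Sj}}4+E_j,\qquad E_j:=\lambda_jy_{Tj}-\ell\phi_{Tj}.$$

It remains to show that $E_j\le aB_j/4$.

*Case 1: $a\ge1/4$.* On the front $(T,j)$,

$$\lambda_jy\le\frac{\phi t}{2}\le\frac{\phi t^2}{16\ell}+\ell\phi\le\frac{r_jx}{8}+\ell\phi.$$

Hence $E_j\le x_{Tj}/16\le aB_j/4$.

*Case 2: $a<1/4$.* Here $\phi_{T1}>3/4$. If $x_{T1}>y_{T1}$, then (7) and (10) give $\phi_{T1}/2\le\lambda_1x_{T1}\le X^2/2$, which is impossible. So $x_{T1}\le y_{T1}\le1$, and (6) gives

$$\mu_T\ge\frac{\phi_{T1}}{2y_{T1}}>\frac38.$$

If $y_{Tj}=0$, then $E_j\le0$. Otherwise $\mu_Tx_{Tj}=\lambda_jy_{Tj}>0$, so $x_{Tj}>0$. Equality in (6) then gives $\mu_T\le\phi_{Tj}/(2y_{Tj})$. Thus $y_{Tj}\le\frac43\phi_{Tj}$, and $E_j=\ell(r_jy_{Tj}-\phi_{Tj})\le0$. This proves (11).

#### 2) Instability when $X>c_0$

In (2), no marginal return exceeds $1/2$, and the return against Adversary 1 equals $1/2$ while $x_1\le1$. So some maximizer has $B:=x_1^*\ge\min\{X,1\}>c_0$.

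By Lemma 5c), there is a deflection at $B$ with value $g>p(B)$. Take $\varepsilon$ from Lemma 4, and let $e=(1,0,\dots,0;B)$. This holding is aligned.

If $m=1$, give three Players the holdings $\varepsilon\omega_1e$, $\varepsilon\omega_2e$ and $(1-\varepsilon)e$. Players 1 and 2 can move to the holdings $\varepsilon(f_k,b_k)$. By Lemma 4, Player $k$ then receives at least

$$\varepsilon g_k>\varepsilon\omega_kp(B)=w_k.$$

By Lemma 3, no outcome is weakly stable.

If $m\ge2$, let $0<\zeta<\varepsilon$ and take the four aligned holdings

$$(\varepsilon-\zeta)\omega_1e,\qquad(\varepsilon-\zeta)\omega_2e,\qquad(1-\varepsilon)e,\qquad\zeta e+(0,\Phi_2,\dots,\Phi_m;X-B).$$

Players 1, 2 and 4 can move to

$$(\varepsilon f_1,0,\dots,0;\varepsilon b_1-\beta),\qquad(\varepsilon f_2,0,\dots,0;\varepsilon b_2),\qquad(0,\Phi_2,\dots,\Phi_m;X-B+\beta).$$

These new holdings do not depend on $\zeta$. Players 1–3 now face only Adversary 1. Fix $\beta>0$ small enough that Lemma 4 applies. Then each Player $k\in\{1,2\}$ receives at least $\varepsilon g_k>w_k$.

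Player 4 faces the other Adversaries alone. Its payoff is $W(X-B+\beta)$, where $W(b)$ is the maximum in (2) over Adversaries $j\ge2$ with budget $b$. The function $W$ is strictly increasing. So for small $\zeta$, this payoff exceeds $w_4=\zeta p(B)+W(X-B)$. Lemma 3 applies again.

#### 3) Instability when $X\le c_0$ and $r_2>1/2$

Take $x^*=(X,0,\dots,0)$ and $e=(1,0,\dots,0;X)$. Then $V=X/2$. Since $r_2>1/2$, there is $\beta\in(0,1)$ with $\sqrt{1-\beta}+r_2\beta>1$.

Let Player 3 hold $(1-\varepsilon)e$. Suppose that Players 1 and 2 divide the rest as

$$(\varepsilon,0,\dots,0;\varepsilon(1-\beta)X),\qquad(0,\Phi_2,\dots,\Phi_m;\varepsilon\beta X).$$

Lemma 5b) applies to Players 1 and 3, because $R\le\sqrt X$ and both ratios of budget to valuation are at most $X$. It gives Player 1 at least

$$h_1=\varepsilon V(1-\varepsilon)\sqrt{1-\beta}.$$

If $\varepsilon\beta X\le A_2$, Player 2 obtains at least $h_2=\varepsilon Vr_2\beta$ by fighting Adversary 2. Fix $\varepsilon$ so small that this holds and $h_1+h_2>\varepsilon V$.

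As initial holdings, give each Player $k\in\{1,2\}$ the holding $\varepsilon h_ke/(h_1+h_2)$. Give Player 2 all contests against Adversaries $j\ge2$ as well. All holdings are aligned, and $w_k=\varepsilon Vh_k/(h_1+h_2)<h_k$. By Lemma 3, no outcome is weakly stable.

#### 4) More Players

In each construction, split Player 3 into any number of scaled copies. All holdings remain aligned, so a stable outcome would satisfy $u_i\le w_i$ for all $i$. The same transfer blocks it against the merged copies. This proves the last statement of the theorem. ∎

### C. Proof of Theorem 2

#### 1) Part a)

For $X\le1$, let $c=\min\{X,c_0\}$. Summing (9) shows that, against any reaction,

$$U_S\le\frac{c\,\phi_S}{4}+\frac{XX_S}{4c}.$$

The right side is additive over Players and equals $\rho(X)V$ for $S=N$. So pooling attains the payoffs

$$u_i=\frac1{\rho(X)}\Big(\frac{c\,\phi_i}{4}+\frac{XX_i}{4c}\Big),$$

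which have the required property. For $X\le c_0$, they equal $\theta_i^*V$.

For $X>1$, take $u_i=\phi_iV$. Then $U_S\le\phi_S=\rho(X)u_S$.

#### 2) Rounding

Given vectors $v_i\in\mathbb R^3$ and weights $\xi_i\in[0,1]$, choose a vertex $\xi'$ of the polytope

$$\Big\{\xi'\ :\ 0\le\xi_i'\le1,\ \sum_i\xi_i'v_i=\sum_i\xi_iv_i\Big\}.$$

A vertex has at most three fractional entries. We call $S=\{i:\xi_i'=1\}$ a *rounding* of $\xi$. The sum $v_S$ is obtained from $\sum_i\xi_iv_i$ by dropping at most three terms $\xi_i'v_i$.

#### 3) Part b)

The hypothesis implies $X>c_0$. Choose a deflection with $g>\rho V$, and take $\varepsilon,\eta$ from Lemma 4. The $O(\cdot)$ terms below are uniform over games and outcomes.

Let $L=\{i:u_i\le\sqrt\delta\}$. Since $u_N\le1$, at most $1/\sqrt\delta$ Players lie outside $L$. Together they hold at most a fraction $\sqrt\delta$ of each total.

Use the vectors $v_i=(\phi_i,X_i/X,u_i)$. Round the constant weight $\varepsilon$ on $L$ to obtain $S$. Round the constant weight $\omega_1$ on $S$ to obtain $S_1$, and put $S_2=S\setminus S_1$. Then

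$$\phi_{S_k}=\varepsilon\omega_k+O(\sqrt\delta),\qquad \frac{X_{S_k}}X=\varepsilon\omega_k+O(\sqrt\delta),\qquad u_{S_k}\le\varepsilon\omega_kV+O(\sqrt\delta).$$

In particular, both groups are nonempty for small $\delta$.

Give group $S_k$ the holding $(f_k\phi_S,\ b_kX_S/X)$, divided among its members as scaled copies. The two holdings sum to $z_S$. For small $\delta$, Lemma 4 applies against the merged complement. So in every equilibrium, a member of $S_k$ with share $\theta_i$ receives at least $\theta_i\phi_Sg_k$. For small $\delta$ we also have

$$\phi_Sg_k=\varepsilon\omega_kg+O(\sqrt\delta)>\rho\,u_{S_k}.$$

Hence the shares can be chosen to give every member more than $\rho u_i$.

#### 4) Part c)

Let $u$ be stable, and put $d_i=u_i/V-\theta_i^*$. Then $d_N\le0$ and $d_i\ge-\delta$. Since $\sum_i|d_i|\le2$, we may assume $\delta\le1/16$.

Consider a coalition $S$ whose shares $a=\phi_S$ and $b=X_S/X$ lie in $[1/4,3/4]$. Lemma 5b) applies to $z_S$ and $z_T$, because $R\le\sqrt X$ and $\sqrt3X<1$. So by pooling, $S$ obtains $V$ times

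$$ab+\sqrt{ab(1-a)(1-b)}=\frac{a+b}{2}-\frac{(a-b)^2}{2\big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\big)^2}\ge\frac{a+b}2-2(a-b)^2.$$

By Lemma 2, stability requires

$$d_S\ge-2(a-b)^2.\tag{12}$$

Let $D=\sum_{i:d_i<0}|d_i|$. Give weight $\frac12+\sqrt\delta$ to the Players with $d_i<0$, and weight $\frac12$ to the others. Round these weights using $v_i=(\phi_i,X_i/X,d_i)$. The resulting coalition has

$$a,b\in\Big[\tfrac12-3\delta,\ \tfrac12+\sqrt\delta\Big]\subseteq\Big[\tfrac14,\tfrac34\Big],\qquad d_S\le-\sqrt\delta\,D+3\delta.$$

Since $|a-b|\le\frac74\sqrt\delta$, inequality (12) gives $D\le(3+\frac{49}8)\sqrt\delta<10\sqrt\delta$. Therefore $\sum_i|d_i|\le2D\le20\sqrt\delta$.

For the last claim, note that a stable outcome has $u_N=V$, since otherwise $N$ blocks by pooling. The division $y_i=\bar X_i/X$ also gives the Players $V$, so it is a best response. By (7), the ratios $\bar X_i/\bar\phi_i$ are all equal, and hence all equal to $X$.

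In the outcome's own equilibrium, (7) and (10) now give $Q(s_i)\le X^2/2$. So $u_i\le\bar\phi_iV$, and equality holds because $u_N=V$. A budget transfer thus yields $u_i=\phi_iV$, and a contest transfer yields $u_i=X_iV/X$. In either case $\sum_i|d_i|=\frac12\sum_i|\phi_i-X_i/X|$, which proves the claim. ∎

### D. Proofs of Theorem 3 and Corollary 1

Here $V=p(X)$. Put $\lambda^*=q(X)$, so that $Q(X)=\lambda^*X$. The identity $Q'(X)=Xp'(X)+Xq'(X)$ gives

$$\kappa_p+\kappa_q=1/X.\tag{13}$$

Define two linear functions of a holding $z=(\phi,x)$:

$$\pi(z)=\phi\,p(X)+\kappa_p\big(\lambda^*x-\phi Q(X)\big),\qquad\gamma(z)=\phi\,q(X)+\kappa_q\big(\lambda^*x-\phi Q(X)\big).$$

Clearly b) implies c). We prove the other two implications.

#### 1) Sufficiency

Consider any equilibrium after any transfers. By (7), the ratio $s=\infty$ occurs only if $Q(\infty)<\infty$, and then (3) and (4) extend to it by continuity. From (7) and (4),

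$$\lambda=\sum_i\bar\phi_iq(s_i)\le\lambda^*+\kappa_qX(\lambda-\lambda^*).$$

By (13), $\kappa_qX<1$, so $\lambda\le\lambda^*$. Now (3) and (7) give $\bar\phi_ip(s_i)\le\pi(\bar z_i)$. Hence $U_S\le\pi(z_S)$ for every coalition and every reaction.

Letting $s\to0$ in (3) shows that $\alpha\le1$, and clearly $\alpha>0$. The stated shares are therefore positive. They give Player $i$ exactly $\pi(z_i)$, so the outcome is strongly stable.

#### 2) Necessity of (3)

By regularity, $P=p\circ Q^{-1}$ is continuously differentiable near $Q(X)$, with derivative $\kappa_p$ at that point. The function $\psi(\phi,x)=\phi P(\lambda^*x/\phi)$ is defined near the ray through $z_N$. Along that ray, it agrees with $\pi$ to first order.

Suppose that $s$ violates (3). For $\tau$ slightly above $Q(s)/\lambda^*$, the holding $z=(1,\tau)$ has $p(s)>\pi(z)$. For small $\eta>0$, take the holdings $\eta z$ and $z_N-\eta z$. Let $\sigma_1=s$, and let $\sigma_2$ be slightly below the ratio that gives equality in (8). This is a deflection, and its value is arbitrarily close to

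$$\eta\,p(s)+\psi(z_N-\eta z)=V+\eta\big(p(s)-\pi(z)\big)+o(\eta)>V.$$

The three-Player construction for $m=1$ in Appendix B.2 uses only such a deflection and Lemmas 3 and 4. So c) fails.

#### 3) Necessity of (4)

Suppose that (4) fails. We choose $z=(1,\tau)$ and $y_0\ge0$ with $\lambda^*y_0>\gamma(z)$, as follows.

- If $\kappa_q<0$, take $\tau$ large and $y_0=0$.
- Otherwise some $s$ violates (4). Take $\tau$ slightly below $Q(s)/\lambda^*$, and $y_0=\tau/s$.

For small $\varepsilon>0$, consider the game with $z_3=\varepsilon z$ and $z_1=z_2=(z_N-\varepsilon z)/2$. We estimate what each pair obtains by pooling.

Suppose that $\{1,2\}$ pools. For small $\varepsilon$, the Adversary spends at least $\varepsilon y_0$ against Player 3. Indeed, if it did not, then $y_0>0$ and $s_3>s$, so (7) would give $\lambda\ge Q(s)/\tau>\lambda^*$. The pair would then face between $1-\varepsilon y_0$ and $1$ units, and (7) would give $\lambda\to\lambda^*$ as $\varepsilon\to0$. This is a contradiction. Using (13), the pair therefore obtains at least

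$$(1-\varepsilon)\,p\Big(\frac{X-\varepsilon\tau}{1-\varepsilon y_0}\Big)=V-\varepsilon\pi(z)+\varepsilon\big(\lambda^*y_0-\gamma(z)\big)+o(\varepsilon).$$

Suppose instead that $\{1,3\}$ or $\{2,3\}$ pools. The Adversary faces the holdings $(\phi_\pm,X_\pm)=(z_N\pm\varepsilon z)/2$. Its optimality conditions are

$$\frac{\phi_\pm}{X_\pm}\,Q\Big(\frac{X_\pm}{y_\pm}\Big)=\lambda,\qquad y_++y_-=1.$$

At $\varepsilon=0$, the solution is $(y_+,y_-,\lambda)=(\frac12,\frac12,\lambda^*)$. The Jacobian there is nonsingular because $Q'(X)>0$. So the solution is locally unique and continuously differentiable in $\varepsilon$. Replacing $\varepsilon$ by $-\varepsilon$ swaps the two fronts, so $\lambda$ is even in $\varepsilon$. Hence $\lambda=\lambda^*+o(\varepsilon)$, and the pair obtains

$$\phi_+P(\lambda X_+/\phi_+)=\frac V2+\frac\varepsilon2\,\pi(z)+o(\varepsilon).$$

The three pairs' payoffs sum to at least $2V+\varepsilon(\lambda^*y_0-\gamma(z))+o(\varepsilon)$, which exceeds $2V$ for small $\varepsilon$. In any outcome, the three pair totals sum to $2u_N\le2V$. By Lemma 2, some pair blocks. Its complement is a single Player, so c) fails. ∎

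#### 4) Tullock contests

The function $p$ is increasing and concave, and $q=\nu p(1-p)$. Put $e(s)=sq'/q=\nu(1-2p)$. Then $Q'=q(1+e)>0$, so $p$ is a technology and every $X$ is regular.

With $H(s)=s(1+e(s))$, we have $dp/dQ=1/H$ and $dq/dQ=e/H$. Moreover,

$$H'=1+\nu(1-2p)-2\nu^2p(1-p)\ge1-\nu+2\nu(1-p)^2>0.$$

So $p$ is a concave function of $Q$, and (3) always holds.

On $s\le1$, the function $e$ is nonnegative and decreasing, so $q$ is a nondecreasing concave function of $Q$ there. For $X\le1$, this proves (4) for all $s\le1$. The inequality extends to $s>1$, because $q$ is largest at $s=1$ and the right side of (4) is nondecreasing in $s$. For $X>1$, we have $\kappa_q<0$, so (4) fails.

Finally, $\alpha=q/((1+e)p)$ evaluated at $X$, which equals $1/2$ when $\nu=1$. ∎
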